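# The Minimax Cost of Personalizing Digital Therapeutics: Tight Regret Bounds under Endogenous Adherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** **Problem definition:** A digital therapeutic (DT) recommends one of $M$ treatments on each of $T$ days while learning how recommendations and adherence change a patient's engagement. Pulick et al. (2026) modeled this problem and proved a regret bound of $\tilde O(M^{3/2}\sqrt T/(1-\gamma)^3)$, where $\gamma$ is the discount factor. Their constant is exponential in the parameter ranges, and they left lower bounds open. **Methodology/results:** We show that for fixed parameter ranges the minimax regret is $\tilde\Theta(\sqrt{MT}/(1-\gamma))$, for every $\gamma$ and every $T\ge M\ge2$. The algorithm attaining this rate does not know the noise distribution. When that distribution is known, a second algorithm removes the exponential constants. Its leading term is $\tilde O(\sqrt{SMT}/(1-\gamma))$, where $S\le1/(1-\gamma)$ is the unknown span of the optimal value function. We prove that this dependence on $S$ is also optimal. **Managerial implications:** The cost of learning grows only with the square root of the treatment menu. The hardest patients are those for whom engagement and disengagement are both self-sustaining.

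## 1. Introduction

A DT must learn about a patient while treating that patient. A poor recommendation wastes a day, and it may also lower the patient's willingness to follow later recommendations. A provider therefore needs to know how the cost of learning grows with the number of treatments and with the weight placed on long-run outcomes. We determine this cost, up to logarithmic factors, in the model of Pulick et al. (2026).

### 1.1 Problem context: Regret guarantees for adaptive interventions

In that model, engagement follows a scalar linear system and drives adherence through a logit link. Write $H=1/(1-\gamma)$. The main regret result of Pulick et al. (their Theorem 3 and Corollary 1) gives their algorithm, UCB-BOLD, a guarantee of $\tilde O(H^3M^{3/2}\sqrt T)$.

With rewards in $[0,1]$, regret never exceeds $HT$. The guarantee thus becomes informative only when $T$ is of order $H^4M^3$. It also hides factors that are exponential in the range of the state and of the adherence parameters.

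### 1.2 Contribution

We keep their model and their definition of regret, and we make three contributions.

1. We give an algorithm, TAPER-BOLD, with regret $\tilde O(H\sqrt{MT})$ for all $M$, $T$ and $\gamma$ (Theorem 1). This saves a factor $H^2M$ and has no burn-in term. The noise distribution may be unknown, asymmetric or discrete.
2. We give an algorithm, LR-BOLD, with regret $\tilde O(H\sqrt{SMT}+H^2M)$ and no exponential constants (Theorem 2). It uses the noise density but does not know $S$.
3. We prove matching lower bounds (Theorem 3), answering the question left open by Pulick et al.

## 2. Literature review

Three lines of research bear on these results.

### 2.1 Model-based learning in mHealth

Mintz et al. (2020) study bandits with habituation and recovery dynamics. Pulick et al. (2026), the closest work, let adherence itself move the state. We take from them the model, the regret criterion and the plan of solving an optimistic surrogate once per epoch. We know of no sharper guarantee for their model. Like them, we use the least-squares tools and determinant trigger of Abbasi-Yadkori et al. (2011).

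### 2.2 Regret in discounted Markov decision processes

Leading terms of order $H^{3/2}\sqrt T$ are known for tabular Markov decision processes (MDPs) (He et al. 2021, Ji and Li 2023) and for linear mixture MDPs (Zhou et al. 2021). Zamir et al. (2026) obtain optimal span and variance dependence in tabular MDPs under a related criterion. These results do not cover the present model, whose state is continuous and whose kernel is nonlinear in its parameters.

Our variance estimates follow the total-variance arguments of Azar et al. (2017), Chen et al. (2021) and Zamir et al. (2026). Extended value iteration and the slowly mixing two-state hard instance come from Jaksch et al. (2010). One step of our proof controls every executed policy individually, a type of guarantee studied by Liu et al. (2024).

### 2.3 Likelihood-based and logistic methods

Faury et al. (2020) remove exponential curvature constants from the leading regret term of logistic bandits. Boudart et al. (2026) give variance-aware bounds for episodic multinomial logistic MDPs. Emmenegger et al. (2023) develop likelihood-ratio confidence sets for bandits.

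LR-BOLD builds most directly on Wang et al. (2024), who combine optimistic maximum likelihood with a Hellinger mean–variance inequality in episodic problems. Their leading term contains the square root of an eluder dimension times a log-covering number. Both grow at least linearly in $M$ here, so that route gives $M\sqrt T$ at best. We reach $\sqrt{MT}$ by splitting the model into problems of dimension at most two.

## 3. Engagement and adherence model

### 3.1 Model definition

On day $t$ the provider sees the state $x_t$ and chooses $u_t\in\{0,1,\dots,M\}$, where $0$ is the null action. Adherence $d_t$ and the next state are generated by

$$d_t\sim\mathrm{Ber}(p_{u_t}(x_t)),\qquad x_{t+1}=ax_t+b_{u_t}+c_{u_t}d_t+w_t .$$

Here $p_i(x)=\sigma(x+\mu_i)$ for $i\ge1$, $\sigma$ is the sigmoid, and $p_0=b_0=c_0=0$. The unknown parameters satisfy $a\in[0,\bar a]$, $|b_i|\le\bar b$, $|c_i|\le\bar c$ and $|\mu_i|\le\bar\mu$, with $\bar a<1$. The initial state has the law of the noise.

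**Assumption 1 (Observation and noise).** The provider observes $x_t,u_t,d_t$. The $w_t$ are i.i.d. and independent of the past, including $d_t$. They have mean zero and variance $\sigma_w^2>0$, and $|w_t|\le\bar w$. The *system constants* $\bar a,\bar b,\bar c,\bar\mu,\bar w,\sigma_w$ are known.

**Assumption 2 (Known noise shape).** The noise has a known, even, log-concave density $f$, which we take to be upper semicontinuous.

UCB-BOLD operates under both assumptions, since its value iteration integrates against the noise law. We use Assumption 1 throughout and Assumption 2 only for LR-BOLD.

### 3.2 Cells and notation

A *cell* is a feasible pair $j=(i,d)$ of action and outcome. There are $2M+1$ cells, and we write $j_t=(u_t,d_t)$. In cell $j$ the next state is $\ell_j^*(x)+w$, where $\ell^*_{i,d}(x)=ax+b_i+c_id$. This line belongs to

$$\mathcal L=\{x\mapsto\theta_1x+\theta_2:\ \theta_1\in[0,\bar a],\ |\theta_2|\le\bar b+\bar c\}.$$

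Let $C_x=(\bar b+\bar c+\bar w)/(1-\bar a)$ and $\mathcal X=[-C_x,C_x]$. If $x\in\mathcal X$, $\ell\in\mathcal L$ and $|w|\le\bar w$, then $\ell(x)+w\in\mathcal X$. For $\delta\in(0,1)$, put

$$\underline q=\sigma'(C_x+\bar\mu),\qquad \iota=\log\frac{8MT(1+\bar\mu)C_x}{\sigma_w\delta}.$$

The symbol $\lesssim$ hides only universal constants. The letter $C$ denotes a quantity that depends only on the system constants and may change from line to line.

## 4. System identification

A joint regression on all dynamics parameters has a confidence radius of order $\sqrt M$. We avoid this factor by fitting a separate line in each cell. Both propositions below are proved in Appendix B.

### 4.1 Estimators for unknown noise

Fix $A>0$. The *warm-up* plays the null action through the first day $t_0$ with $\sum_{s\le t_0}x_s^2\ge A$. If no such day occurs by $T$, set $t_0=T$. Later actions may be chosen adaptively.

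For $t>t_0$ and each cell $j$, we regress $x_{s+1}$ on $z_s$. The data are the warm-up days, with $z_s=(x_s,0)$, and the days $t_0<s<t$ with $j_s=j$, with $z_s=(x_s,1)$. Let $V_{j,t}=I+\sum z_sz_s^\top$. We form three estimates.

- The line $\hat\ell_{j,t}$ is the projection of $V_{j,t}^{-1}\sum z_sx_{s+1}$ onto $\mathcal L$ in the $V_{j,t}$-norm.
- The noise law $\hat F_{j,t}$ is the empirical law of the cell's post-warm-up residuals $x_{s+1}-\hat\ell_{j,t}(x_s)$, clipped to $[-\bar w,\bar w]$. With no residuals it is the point mass at zero.
- The probability $\hat p_{i,t}(x)$ is $\sigma(x+\hat\mu_{i,t})$, where $\hat\mu_{i,t}$ maximizes the adherence likelihood of treatment $i$ over $[-\bar\mu,\bar\mu]$. We set $\hat p_{0,t}=0$.

Let $\hat P_{j,t}(x)$ be the law of $\hat\ell_{j,t}(x)+\hat w$ with $\hat w\sim\hat F_{j,t}$, and let $P_j(x)$ be its true counterpart. Write $W_1$ for the Wasserstein distance and $v_{j,t}(x)=\sqrt\iota\,\|(x,1)\|_{V_{j,t}^{-1}}$.

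**Proposition 1 (Estimation error).** With probability at least $1-3e^{-\iota}$, for all $t_0<t\le T$, $x\in\mathcal X$ and $j=(i,d)$,

$$W_1(\hat P_{j,t}(x),P_j(x))\le4(C_x+2)^2v_{j,t}(x),\qquad|\hat p_{i,t}(x)-p_i(x)|\le v_{j,t}(x)/\underline q .$$

### 4.2 Confidence sets for known noise

Under Assumption 2 no warm-up is needed. Define

$$\Lambda_{j,t}(\ell)=\sum_{s<t:\,j_s=j}\log f(x_{s+1}-\ell(x_s)),$$

$$\mathcal C_{j,t}=\{\ell\in\mathcal L:\ \Lambda_{j,s}(\ell)\ge\max\nolimits_{\mathcal L}\Lambda_{j,s}-7\iota\ \text{ for all }s\le t\}.$$

Define $\mathcal I_{i,t}\subseteq[-\bar\mu,\bar\mu]$ in the same way from the adherence log-likelihood of treatment $i$. All these sets are compact, convex and decreasing in $t$.

Let $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$ be the squared Hellinger distance, and set

$$\psi(y)=h^2(f,f(\cdot-y)),\qquad g_{i,\mu}(x)=h^2\big(\mathrm{Ber}(\sigma(x+\mu)),\mathrm{Ber}(p_i(x))\big).$$

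**Proposition 2 (Likelihood sets).** With probability at least $1-e^{-\iota}$, for all $t\le T$, $i\ge1$ and $j$, we have $\ell_j^*\in\mathcal C_{j,t}$, $\mu_i\in\mathcal I_{i,t}$, and

$$\sup_{\ell\in\mathcal C_{j,t}}\sum_{s<t:\,j_s=j}\psi\big((\ell-\ell_j^*)(x_s)\big)\le11\iota,\qquad \sup_{\mu\in\mathcal I_{i,t}}\sum_{s<t:\,u_s=i}g_{i,\mu}(x_s)\le11\iota .$$

## 5. Policy optimization

### 5.1 Problem formulation

The reward of Pulick et al. is $-\beta\sigma(\beta_0-x)+\rho_id$, with known $\beta\ge0$, $\beta_0\in\mathbb R$ and $\rho_i\in[0,\bar\rho]$. We add $\beta$ and rescale so that $\beta+\bar\rho=1$. Then

$$r(x,i,d)=\beta\sigma(x-\beta_0)+\rho_id\in[0,1].$$

In the original units, all regret bounds are multiplied by $\beta+\bar\rho$.

Let $\mathcal T_iJ(x)=\mathbf E[r(x,i,d)+\gamma J(\ell^*_{i,d}(x)+w)]$. Let $J^\pi$ be the discounted value of a stationary policy $\pi$, and let $J^*=\max_i\mathcal T_iJ^*$ be the optimal value. On day $t$ a learner selects a stationary policy $\pi_t$ and plays $\pi_t(x_t)$. Its regret is

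$$R_T=\sum_{t=1}^T\big[J^*(x_t)-J^{\pi_t}(x_t)\big]\le HT .$$

The *span* of $J$ is $\max_{\mathcal X}J-\min_{\mathcal X}J$. We set $S=\max\{1,\operatorname{span}J^*\}\le H$.

The next lemma bounds the span and slope of the value function independently of $\gamma$ and $M$. Put

$$\chi=\frac{C_x}{1-\bar a},\qquad S_0=\chi e^\chi,\qquad L=\frac{1+S_0}{2(1-\bar a)}.$$

**Lemma 1 (Discount-free regularity).** Consider any system with logit adherence in which each cell has its own line in $\mathcal L$ and its own noise law on $[-\bar w,\bar w]$. Add to the reward any bonus, depending on $(x,i)$, that is $\frac14$-Lipschitz in $x$. The optimal value function is $L$-Lipschitz and has span at most $S_0$.

The proof (Appendix A) couples two patients who receive the same recommendation.

### 5.2 Optimism-based algorithms

Both algorithms hold their policy fixed within epochs. For the first, let $\hat{\mathcal T}_{i,t}$ be $\mathcal T_i$ computed from the estimates of Section 4.1. Define

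$$\kappa=\frac{1+2LC_x}{\underline q}+4L(C_x+2)^2,\qquad\epsilon_t(x,i)=\kappa\max_dv_{(i,d),t}(x),$$

$$\lambda_t=1+3(\lfloor\log_2T\rfloor-\lfloor\log_2t\rfloor).$$

The bonus is $\lambda_t\epsilon_t$. Its multiplier drops by three whenever $t$ doubles.

**Algorithm 1 (TAPER-BOLD).**

1. Run the warm-up with $A=(4\lambda_1\kappa)^2\iota$.
2. Start an epoch on day $t_0+1$. Start another whenever $t$ is a power of two, or some $\det V_{j,t}$ exceeds twice its value at the start of the current epoch.
3. When an epoch starts on day $t$, solve $\tilde J=\max_i\{\hat{\mathcal T}_{i,t}\tilde J+\lambda_t\epsilon_t(\cdot,i)\}$. Follow a maximizing policy until the epoch ends.

The second algorithm tracks the areas of its confidence sets. Identify an affine function $\phi$ with the point $(\phi(-C_x),\phi(C_x))\in\mathbb R^2$, and let

$$\mathcal D_{j,t}=\{\ell-\ell'+\phi:\ \ell,\ell'\in\mathcal C_{j,t},\ \phi\text{ affine},\ \max\nolimits_{\mathcal X}|\phi|\le\sigma_w/T\}.$$

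A *bin* is an interval $[n,n+1)$, $n\in\mathbb Z$, that meets $[-\bar\mu-\log T,\ \bar\mu+\log T]$.

**Algorithm 2 (LR-BOLD).**

1. *Mark* every cell on day 1. Mark cell $j$ again on day $t$ if the area of $\mathcal D_{j,t}$ is at most half its area at that cell's previous mark.
2. Start an epoch whenever a cell is marked. Also start one on the day after the number of recommendations of some treatment in some bin reaches $1,2,4,\dots$.
3. When an epoch starts on day $t$, solve
$$\tilde J(x)=\max_i\ \max_{\mu\in\mathcal I_{i,t},\ \ell_d\in\mathcal C_{(i,d),t}}\mathbf E\big[r(x,i,d)+\gamma\tilde J(\ell_d(x)+w)\big],$$
where $w\sim f$ and $d\sim\mathrm{Ber}(\sigma(x+\mu))$, with $d=0$ if $i=0$. Follow a maximizing policy until the epoch ends.
4. If a confidence set becomes empty, stop updating.

Both planning operators are monotone $\gamma$-contractions on the continuous functions on $\mathcal X$, so their fixed points exist and are unique.

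### 5.3 Regret analysis

**Theorem 1 (Main regret result).** Under Assumption 1, for all $M,T\ge1$ and $\gamma\in(0,1)$, TAPER-BOLD satisfies, with probability at least $1-\delta$,

$$R_T\le C\,\iota^3\,\frac{\sqrt{MT}}{1-\gamma}.$$

The proof is in Appendix C. The warm-up makes the bonus flat enough for Lemma 1 to apply to the surrogate. A telescoping argument then gives $\tilde O(H\sqrt{MT}+H^2M)$. The extra term appears because $J^{\pi_t}$, unlike $J^*$, may have span of order $H$. The taper lets an earlier optimistic value certify a later policy at every state, which gives a second bound of $\tilde O(H\sqrt{MT}+T)$. The theorem follows because $\min\{H^2M,T\}\le H\sqrt{MT}$.

**Theorem 2 (Span-adaptive regret).** Under Assumptions 1–2, LR-BOLD satisfies, with probability at least $1-\delta$,

$$R_T\lesssim H\sqrt{SMT\iota^3}+H^2M\iota^2(\iota+\bar\mu).$$

On the same event, $R_T\lesssim H^{3/2}\sqrt{MT\iota^2(\iota+\bar\mu)}$, with no restriction on $T$.

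The proof is in Appendix D. It measures model error in Hellinger distance, which avoids dividing by $\underline q$. It also covers densities with jumps, such as uniform and truncated Gaussian noise.

**Theorem 3 (Lower bound).** Let $M\ge2$, let $\rho_i=\bar\rho$ for all treatments, and let $1\le s\le\min\{H,e^{\bar\mu},e^{\bar c/2}\}$. Fix any noise law satisfying Assumption 1. For every $T$ and every learner, even a randomized one that knows this law, there is a patient with $S\le3e^{\bar w}s$ and

$$\mathbf ER_T\ge10^{-4}\,\bar\rho\,\min\{1,\bar\mu\}\,e^{-3\bar w}\,H\min\{T,\sqrt{sMT}\}.$$

The proof (Appendix E) builds patients who switch between high and low engagement about once every $s$ days.

**Corollary 1 (Minimax rates).** Let $M\ge2$. Fix $\rho_i=\bar\rho>0$ and a noise law satisfying Assumptions 1–2. Let $\mathcal R$ be the infimum over learners of the worst-case expected regret over $(a,b,c,\mu)$.

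- **(a)** For fixed system constants with $\bar\mu>0$, we have $\mathcal R=\tilde\Theta(H\min\{T,\sqrt{MT}\})$ for all $M,T,\gamma$. The hidden logarithms involve only $M$ and $T$.
- **(b)** If instead $\bar c=2\log H$ and $\bar\mu=1+\log H$, then $\mathcal R=\tilde\Theta(\min\{HT,H^{3/2}\sqrt{MT}\})$ for all $M,T,\gamma$. Here the logarithms also involve $H$.
- **(c)** In setting (b), restrict to patients with $S\le3e^{\bar w}s$, where $1\le s\le H$. Then $\mathcal R=\tilde\Theta(H\sqrt{sMT})$ whenever $T\ge MH^2/s$.

Part (b) shows that no bound of order $H\sqrt{MT}$ can have a constant polynomial in $\bar c$ and $\bar\mu$. Among bounds with polynomial constants, the exponent $3/2$ in Theorem 2 is the best possible.

## 6. Managerial implications and limitations

1. *A broad treatment menu is affordable.* For fixed system constants, an average value gap of $\varepsilon H$ is reached after $\tilde O(M/\varepsilon^2)$ days, whatever the discount factor. The earlier guarantee required order $H^4M^3/\varepsilon^2$ days.
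2. *The persistence of habits governs the difficulty.* A longer planning horizon raises the worst-case cost, relative to $H$, only when the patient's current engagement has a lasting effect on value. The span $S$ measures this effect.

### 6.1 Limitations and extensions

As in Pulick et al., the analysis assumes exact planning and ignores discretization. We report no experiments. The constant in Theorem 1, including its warm-up length, is exponential in $\chi$ and $\bar\mu$, so Theorem 2 is the more useful bound when parameter ranges are wide. The optimal dependence on $s$ in Corollary 1(c) for shorter trajectories remains open.

Both algorithms take $T$ as input. Their proofs allow any initial state in $\mathcal X$, so restarting on doubling horizons removes this input at a logarithmic cost.

## 7. Conclusion

For fixed parameter ranges, the minimax regret under endogenous adherence is $\tilde\Theta(\sqrt{MT}/(1-\gamma))$ for all $T\ge M\ge2$. When the ranges are wide enough for habits to last a full planning horizon, the exponent of $1/(1-\gamma)$ rises from $1$ to $3/2$. Optimistic planning with a separate low-dimensional estimate for each treatment and outcome attains both rates.

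## Appendix A. Value function supporting analysis

**Proof of Lemma 1.** Let $J$ be the optimal value function, which is continuous. Let $\omega(y)=\max_{|x-x'|\le y}|J(x)-J(x')|$, and let $\omega^*=\omega(2C_x)$ be its span.

Take $|x-x'|\le y$ with $J(x)\ge J(x')$, and use at both states an action that is optimal at $x$. The mean rewards, including the bonus, differ by at most $y/2$. The adherence probabilities differ by at most $\tanh(y/4)$. We can therefore couple the outcomes to agree with probability at least

$$1-\tanh(y/4)=\frac2{1+e^{y/2}}\ge e^{-y/2}.$$

When they agree, use the same noise, so that the next states are within $\bar ay$. Hence

$$\omega(y)\le y/2+e^{-y/2}\omega(\bar ay)+(1-e^{-y/2})\omega^*.$$

Equivalently, $\omega^*-\omega(y)\ge e^{-y/2}(\omega^*-\omega(\bar ay))-y/2$. Iterating and using $\omega(0+)=0$ gives

$$\omega^*-\omega(y)\ge e^{-y'}\omega^*-y',\qquad y'=\frac y{2(1-\bar a)}.$$

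At $y=2C_x$ this reads $\omega^*\le\chi e^\chi$. For general $y$ it gives $\omega(y)\le(1+\omega^*)y'\le Ly$. ∎

Let $\mathcal F_t$ be the history through $x_t$ and $u_t$. Write $\mathbf E_t$ and $\mathrm{Var}_t$ for the conditional mean and variance given $\mathcal F_t$.

We use a standard form of Freedman's inequality. Let $X_t$ be $\mathcal F_{t+1}$-measurable with $\mathbf E_tX_t=0$ and $|X_t|\le B$, and fix $0<\eta\le1/B$. Except with probability $e^{-\iota}$,

$$\sum_tX_t\le\eta\sum_t\mathbf E_tX_t^2+\iota/\eta.\tag{1}$$

This follows from $e^y\le1+y+y^2$ for $y\le1$ and Markov's inequality. For $\mathcal F_{t+1}$-measurable $Y_t\in[0,B]$, the choice $X_t=\mathbf E_tY_t-Y_t$ and $\eta=1/(2B)$ gives

$$\sum_t\mathbf E_tY_t\le2\sum_tY_t+4B\iota.\tag{2}$$

**Lemma 2 (Telescoping).** Let $U_t:\mathcal X\to[0,B]$ be $\mathcal F_t$-measurable functions. Suppose the days split into $K$ intervals, with $K$ possibly random, on each of which $U_t$ does not change. Fix $\vartheta\in[0,1]$ and let $\Xi=\sum_t(U_t(x_t)-\vartheta\mathbf E_tU_t(x_{t+1}))_+$. With probability at least $1-2e^{-\iota}$,

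$$\sum_t\mathrm{Var}_tU_t(x_{t+1})\le4B\Xi+16B^2(K+\iota),\qquad(1-\vartheta)\sum_tU_t(x_t)\le2\Xi+8B(K+\iota).$$

**Proof.** Put $Y_t=U_t(x_{t+1})$ and $W=\sum_t\mathrm{Var}_tY_t$. Then

$$W=\sum_t(\mathbf E_tY_t^2-Y_t^2)+\sum_t(Y_t^2-U_t(x_t)^2)+\sum_t(U_t(x_t)^2-(\mathbf E_tY_t)^2).$$

Squaring is $2B$-Lipschitz on $[0,B]$, so $\mathrm{Var}_t(Y_t^2)\le4B^2\mathrm{Var}_tY_t$. By (1) with $\eta=1/(8B^2)$, the first sum is at most $W/2+8B^2\iota$. The second telescopes on each interval and is at most $KB^2$. The third is at most $2B\Xi$. This proves the first claim.

Next,

$$(1-\vartheta)\sum_tU_t(x_t)\le\Xi+\vartheta\sum_t(\mathbf E_tY_t-Y_t)+\vartheta\sum_t(Y_t-U_t(x_t)).$$

By (1) with $\eta=1/(4B)$, the right side is at most $\Xi+W/(4B)+4B\iota+KB$. Substituting the first claim gives the second. ∎

## Appendix B. Identification proofs

**Proof of Proposition 1.** We use three events, each failing with probability at most $e^{-\iota}$.

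*Lines.* Theorem 2 of Abbasi-Yadkori et al. (2011) concerns ridge regression with unit regularizer, predictable covariates and conditionally $\bar w$-subgaussian noise. It states that, with probability at least $1-\delta'$, at all times

$$\|\hat\theta-\theta\|_V\le\bar w\sqrt{2\log(\det(V)^{1/2}/\delta')}+\|\theta\|_2 .$$

Apply it to each cell with $\theta=(a,b_i+c_id)$ and $\delta'=e^{-\iota}/(3M)$. We have $\det(V)^{1/2}\le\operatorname{tr}(V)/2\le2T(1+C_x^2/2)$. The radius is therefore at most

$$C_x\sqrt{4\iota+C_x^2}+1+C_x\le\alpha\sqrt\iota,\qquad\alpha=(C_x+2)^2.$$

Projection onto the convex set $\mathcal L$ does not increase the error. Thus $|\hat\ell_{j,t}(x)-\ell^*_j(x)|\le\alpha v_{j,t}(x)$, and the squared errors at the cell's past states sum to at most $\alpha^2\iota$.

Let $n$ be the number of post-warm-up visits to cell $j$ before day $t$. The lower right entry of $V_{j,t}$ is $1+n$. Cauchy–Schwarz applied to $(x,1)$ and $(0,1)$ gives

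$$\sqrt{\iota/(1+n)}\le v_{j,t}(x).\tag{3}$$

*Noise.* Whether a day visits a given cell is settled before that day's noise is drawn. The noises at successive visits, continued by independent copies after the last visit, are therefore i.i.d.

The empirical distribution function of $n$ such variables has uniform error above $y$ with probability at most $2e^{-2ny^2}$ (Massart 1990). Take $y=\sqrt{\iota/n}$ and a union bound over cells and $n\le T$. The empirical law of the true noises is then within $2\bar w\sqrt{\iota/n}$ of the noise law in $W_1$.

The clipped residuals differ from these noises by at most $\alpha\sqrt{\iota/n}$ on average. Since $2\bar w\le\alpha$, the law $\hat F_{j,t}$ has $W_1$ error at most $3\alpha\sqrt{\iota/(1+n)}$. This also holds for $n=0$. Adding the error of the line and using (3) proves the first claim.

*Adherence.* After $n'$ recommendations of treatment $i$, the score at $\mu_i$ is a sum of $n'$ martingale differences, each with range of length one. By Azuma–Hoeffding and a union bound, its absolute value is at most $\sqrt{n'\iota}$ for all $i$ and $n'\le T$.

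The log-likelihood is $n'\underline q$-strongly concave on $[-\bar\mu,\bar\mu]$. Hence $|\hat\mu_{i,t}-\mu_i|\le\underline q^{-1}\sqrt{\iota/n'}$ for $n'\ge1$. As $\sigma$ is $\frac14$-Lipschitz, $|\hat p_{i,t}-p_i|\le\underline q^{-1}\sqrt{\iota/(1+n')}$, which also holds for $n'=0$. Now use $n'\ge n$ and (3). ∎

**Proof of Proposition 2.** We follow the classical bracketing argument (see van de Geer 2000). A log-concave density of variance one is bounded by one (Lovász and Vempala 2007, Lemma 5.5). Thus $f(0)\le1/\sigma_w$.

Each of the $3M+1$ confidence sets concerns a family of conditional densities $q$, with true member $q^*$. For each family we construct at most $e^{4\iota}$ functions $\bar q$, each of mass at most $1+T^{-2}$, such that every $q$ lies below one of them.

- For a cell, let $\eta=\sigma_w/(2T^2)$. Gridding the two endpoint values gives an $\eta$-net of $\mathcal L$, in the supremum norm on $\mathcal X$, with $\lceil C_x/\eta\rceil^2$ members. For each member $\ell'$, take $\bar q(y\mid x)=f((|y-\ell'(x)|-\eta)_+)$. Its mass is $1+2\eta f(0)$. It dominates the density of every line within $\eta$ of $\ell'$, because $f$ is even and unimodal.
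- For a treatment, take a $1/(2T^2)$-net of $[-\bar\mu,\bar\mu]$ and multiply its Bernoulli probabilities by $e^{1/(2T^2)}$. This suffices because the log-probabilities are $1$-Lipschitz in $\mu$.

For a relevant observation $s$, let $Q_s$ be the observed value of $\bar q/q^*$, and let $A_s=\int\sqrt{\bar qq^*}$ at $x_s$. Both $Q_s/(1+T^{-2})$ and $\sqrt{Q_s}\,e^{1-A_s}$ have conditional mean at most one. Apply Ville's inequality to their running products. Except with probability $8Me^{4\iota-6\iota}\le e^{-\iota}$, for all families, brackets and times,

$$\sum_s\log Q_s\le6\iota+1,\qquad\sum_s(1-A_s)\le6\iota-\tfrac12\sum_s\log Q_s .$$

The first inequality keeps $q^*$ in the confidence set. If $q$ is in the set and $q\le\bar q$, then $\sum_s\log Q_s\ge-7\iota$. Moreover,

$$A_s\le\int\sqrt{qq^*}+\Big(\int(\bar q-q)\Big)^{1/2}\le1-h^2(q,q^*)+1/T.$$

The squared Hellinger distances therefore sum to at most $9.5\iota+1\le11\iota$. ∎

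## Appendix C. Regret proof for TAPER-BOLD

**Proof of Theorem 1.** Let $t^\circ$ be the first day of the epoch containing $t$. Write $\tilde J_t$ for the optimistic value in force on day $t$, and $\epsilon_t^\circ=\epsilon_{t^\circ}$. Note that $\lambda_t=\lambda_{t^\circ}$ and $1\le\lambda_t\lesssim\iota$.

We use Proposition 1, two applications of (2), one of Azuma–Hoeffding and one of Lemma 2. Their total failure probability is at most $8e^{-\iota}\le\delta$.

*Step 1: Warm-up, epochs and widths.* We have $\mathbf E_tx_{t+1}^2\ge\sigma_w^2$. Let $n=\lceil(2A+4C_x^2\iota)/\sigma_w^2\rceil$. If $n<T$, then (2) gives $\sum_{t\le n}x_{t+1}^2\ge A$. In either case $t_0\le n+1\le C\iota^3$.

Each $\log\det V_{j,t}$ lies in $[0,C\iota]$. The number of epochs, counting the warm-up as one, is therefore $K\le\min\{T,CM\iota\}$.

Let $y_t=\|(x_t,1)\|^2_{V_{j_t,t}^{-1}}\le1+C_x^2$ for $t>t_0$. Day $t$ multiplies $\det V_{j_t,t}$ by $1+y_t$, and $y_t\le(2+C_x^2)\log(1+y_t)$. Hence $\sum_ty_t\le CM\iota$, and (2) gives $\sum_t\mathbf E_ty_t\le CM\iota$.

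Since $V_{j,t}\succeq V_{j,t^\circ}$ and their determinant ratio is at most two, $V_{j,t}\preceq2V_{j,t^\circ}$. Every feasible adherence outcome has probability at least $\underline q$. Thus $\epsilon_t^\circ(x_t,u_t)^2\le2\kappa^2\iota\,\mathbf E_ty_t/\underline q$, and Cauchy–Schwarz gives

$$\sum_{t>t_0}(\lambda_t+1)\epsilon_t^\circ(x_t,u_t)\le C\iota^2\sqrt{MT}.\tag{4}$$

*Step 2: Optimism.* After the warm-up, $V_{j,t}\succeq\operatorname{diag}(A,1)$. The bonus therefore has Lipschitz constant at most $\lambda_1\kappa\sqrt{\iota/A}=1/4$. By Lemma 1, $\tilde J_t$ and $J^*$ are always $L$-Lipschitz with span at most $S_0$.

For an $L$-Lipschitz function, changing the next-state laws changes a Bellman backup by at most $L$ times their largest $W_1$ distance. Changing the adherence probability changes it by at most $1+2LC_x$ times the difference. Proposition 1 thus gives

$$|\hat{\mathcal T}_{i,t^\circ}\tilde J_t-\mathcal T_i\tilde J_t|\le\epsilon_t^\circ(\cdot,i).$$

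Consequently $\tilde J_t\ge\mathcal T_i\tilde J_t+(\lambda_t-1)\epsilon^\circ_t(\cdot,i)$ for every $i$, while

$$\tilde J_t(x)\le\mathcal T_i\tilde J_t(x)+(\lambda_t+1)\epsilon_t^\circ(x,i)\quad\text{for }i=\pi_t(x).\tag{5}$$

Let $B_t^\pi(x)$ be the expected discounted sum of the fixed function $\epsilon_t^\circ$ when $\pi$ runs from $x$ in the true system. Iterating the two inequalities gives, pointwise on $\mathcal X$,

$$\tilde J_t\ge J^\pi+(\lambda_t-1)B_t^\pi\ \text{ for every }\pi,\qquad\tilde J_t\le J^{\pi_t}+(\lambda_t+1)B_t^{\pi_t}.\tag{6}$$

In particular $U_t:=\tilde J_t-J^*\ge0$.

*Step 3: Total optimism.* Let $\Delta_t=J^*(x_t)-\mathcal T_{u_t}J^*(x_t)\in[0,1+S_0]$. For $t>t_0$, inequality (5) implies

$$\Delta_t+(1-\gamma)U_t(x_t)\le(\lambda_t+1)\epsilon_t^\circ(x_t,u_t)+\gamma[\mathbf E_tU_t(x_{t+1})-U_t(x_{t+1})]+\gamma[U_t(x_{t+1})-U_t(x_t)].$$

The span of $U_t$ is at most $2S_0$. The first bracket therefore sums to at most $C\sqrt{T\iota}$, by Azuma–Hoeffding. The second sums to at most $2S_0K\le C\sqrt{MT\iota}$. Together with (4),

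$$\sum_{t>t_0}\big[\Delta_t+(1-\gamma)U_t(x_t)\big]\le C\iota^2\sqrt{MT}.\tag{7}$$

*Step 4: A bound for long trajectories.* The function $D_t=J^*-J^{\pi_t}$ takes values in $[0,H]$ and satisfies $D_t(x_t)=\Delta_t+\gamma\mathbf E_tD_t(x_{t+1})$. By (7) and $t_0\le C\iota^3$, we have $\sum_{t\le T}\Delta_t\le C\iota^3\sqrt{MT}$. Lemma 2 with $\vartheta=\gamma$ gives

$$R_T\le C\iota^3H\sqrt{MT}+C\iota H^2M.\tag{8}$$

*Step 5: A bound for short trajectories.* Let $t\ge2t_0+2$ and $s=\lfloor t/2\rfloor>t_0$. Then $\lambda_s=\lambda_t+3$ and $\epsilon_s^\circ\ge\epsilon_t^\circ$.

The second part of (6), together with $J^*\le\tilde J_t$, gives $D_t\le(\lambda_t+1)B_t^{\pi_t}$. The first part holds for all policies simultaneously, so we may apply it on day $s$ to $\pi_t$. This yields

$$U_s\ge-D_t+(\lambda_t+2)B_t^{\pi_t}\ge\frac{D_t}{\lambda_t+1}\quad\text{on }\mathcal X.$$

Hence $D_t(x_t)\le(\lambda_t+1)(U_s(x_s)+2S_0)$. Each $s$ arises from at most two days $t$, and the first $2t_0+1$ days cost at most $H$ each. By (7),

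$$R_T\le C\iota^3H\sqrt{MT}+C\iota T.\tag{9}$$

Take the smaller of (8) and (9), and use $\min\{H^2M,T\}\le H\sqrt{MT}$. ∎

## Appendix D. Regret proof for LR-BOLD

### D.1 Supporting lemmas

We use three properties of $\psi$.

- The function $\sqrt\psi$ is even and subadditive, by translation invariance and the triangle inequality.
- The function $\psi$ is nondecreasing in $|y|$. Indeed, $1-\psi=\sqrt f*\sqrt f$ is even, and it is log-concave as a convolution of log-concave functions.
- We have $\psi(y)\le f(0)|y|\le|y|/\sigma_w$. This holds because $h^2$ is at most the total variation distance, which here equals $\mathbf P(|w|\le|y|/2)$.

**Lemma 3 (Areas).** Let $\mathcal D'\subseteq\mathcal D$ be origin-symmetric convex bodies in the plane with $\operatorname{area}\mathcal D'>\frac12\operatorname{area}\mathcal D$. Then $\mathcal D\subseteq4\mathcal D'$.

**Proof.** Take a nonzero $\phi\in\mathcal D$, and choose linear coordinates in which $\phi=(1,0)$. Let $v\in\mathcal D'$ have maximal height $y$, and let $\eta=\max\{\eta':\eta'\phi\in\mathcal D'\}$. By symmetry and convexity, the longest horizontal chord of $\mathcal D'$ passes through the origin. So $\operatorname{area}\mathcal D'\le4\eta y$. The set $\mathcal D$ contains the parallelogram with vertices $\pm\phi,\pm v$, which has area $2y$. Hence $\eta>1/4$. ∎

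As before, $t^\circ$ denotes the start of the current epoch. Define the widths

$$Y_t=\max_{\ell\in\mathcal C_{j_t,t^\circ}}\psi\big((\ell-\ell^*_{j_t})(x_t)\big),\qquad Z_t=\max_{\mu\in\mathcal I_{u_t,t^\circ}}g_{u_t,\mu}(x_t),$$

with $Z_t=0$ if $u_t=0$. Call day $t$ *saturated* if $u_t\ne0$ and $|x_t+\mu_{u_t}|>\log T$. Let $N=M\iota^2(\iota+\bar\mu)$.

**Lemma 4 (Total width).** The number of epochs is $K\lesssim N$. With probability at least $1-2e^{-\iota}$, the event of Proposition 2 holds and

$$\sum_t\mathbf E_tY_t\lesssim M\iota^2,\qquad\sum_tZ_t\lesssim N,\qquad\sum_{t\text{ unsaturated}}Z_t\lesssim M\iota^3 .$$

**Proof.** The area of $\mathcal D_{j,t}$ lies between $(2\sigma_w/T)^2$ and $(6C_x)^2$, so each cell is marked at most $1+3\iota$ times. There are $O(\iota+\bar\mu)$ bins, and each treatment–bin pair starts $O(\iota)$ epochs. This bounds $K$.

*Dynamics.* By Proposition 2 and the properties of $\psi$, every $\phi\in\mathcal D_{j,t}$ satisfies

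$$\sum_{s<t:\,j_s=j}\psi(\phi(x_s))\le3(11\iota+11\iota+1)\le69\iota.\tag{10}$$

Let cell $j$ be marked on day $\tau$. Let $\tau'$ be the last day before its next mark, or $T$ if there is none. Lemma 3 gives $\mathcal D_{j,\tau}\subseteq4\mathcal D_{j,\tau'}$.

Choose $\phi_1,\phi_2\in\mathcal D_{j,\tau'}$ to maximize $|\det(\phi_1,\phi_2)|$. This is a barycentric spanner (Awerbuch and Kleinberg 2008): by Cramer's rule, every member of $\mathcal D_{j,\tau'}$ is a combination of $\phi_1,\phi_2$ with coefficients in $[-1,1]$.

If $\tau\le t\le\tau'$, then $t^\circ\ge\tau$, so $\mathcal C_{j,t^\circ}-\ell_j^*\subseteq\mathcal D_{j,\tau}$. On such days with $j_t=j$,

$$Y_t\le\psi\big(4|\phi_1(x_t)|+4|\phi_2(x_t)|\big)\le32\big[\psi(\phi_1(x_t))+\psi(\phi_2(x_t))\big].$$

By (10) at time $\tau'$, these days contribute at most $64\cdot69\iota+1$, where the $1$ covers day $\tau'$. Summing over marks and cells gives $\sum_tY_t\lesssim M\iota^2$. Now apply (2).

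*Adherence.* Direct calculation gives

$$1-(1-g_{i,\mu}(x))^2=\frac{e^x(e^{\mu/2}-e^{\mu_i/2})^2}{(1+e^{x+\mu})(1+e^{x+\mu_i})}.$$

The left side lies between $g_{i,\mu}(x)$ and $2g_{i,\mu}(x)$. For $\mu\ne\mu_i$, the logarithm of the right side is $1$-Lipschitz in $x$. Thus $g_{i,\mu}(x)\le2e\,g_{i,\mu}(x')$ whenever $x$ and $x'$ share a bin.

Consider the $n$th recommendation of treatment $i$ in a bin, with $n\ge2$. At least $n/2$ of the earlier ones precede the current epoch. Proposition 2 then gives $Z_t\le44e\,\iota/n$, and this bound is trivial for $n=1$. Each treatment–bin pair therefore contributes $O(\iota^2)$.

Outside all bins, the candidate and true adherence probabilities differ by at most $1/T$, so $Z_t\le1/T$. This proves $\sum_tZ_t\lesssim N$. The unsaturated days of each treatment occupy only $O(\iota)$ bins, which proves the last bound. ∎

We also need a mean–variance inequality of the type used by Wang et al. (2024). For laws $P,P'$ and a function $G$ with values in $[0,B]$,

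$$|\mathbf E_{P'}G-\mathbf E_PG|\le\sqrt{8h^2(P,P')\,\mathrm{Var}_PG}+2Bh^2(P,P').\tag{11}$$

To prove it, write $p'-p=2\sqrt p(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$ for the densities. Integrate against $G-\mathbf E_PG$ and apply Cauchy–Schwarz to the first term.

### D.2 Proof of Theorem 2

We use Lemma 4 and three applications of Lemma 2. Their total failure probability is at most $8e^{-\iota}\le\delta$.

The optimistic value $\tilde J_t$ always takes values in $[0,H]$. Since the confidence sets contain the truth, $\tilde J_t\ge J^*$ and

$$\xi_t:=\tilde J_t(x_t)-\mathcal T_{u_t}\tilde J_t(x_t)\ge0.$$

Let $\Xi=\sum_t\xi_t$.

*Step 1: One-day error.* Put $G=r(x_t,u_t,d_t)+\gamma\tilde J_t(x_{t+1})\in[0,H]$ and $\mathcal V_t=\mathrm{Var}_tG$. Consider three laws of $(d_t,x_{t+1})$:

- $P$ is the true law.
- $P'$ is the law selected by the planner at $x_t$.
- $P''$ has the true adherence probability and the planner's lines.

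Then $\xi_t=\mathbf E_{P'}G-\mathbf E_PG$. Also $h^2(P',P'')\le Z_t$ and $h^2(P'',P)\le\mathbf E_tY_t$.

On an unsaturated day, apply (11) with $h^2(P',P)\le2Z_t+2\mathbf E_tY_t$.

On a saturated day, the true adherence probability $p$ satisfies $p(1-p)\le1/T$. By (11) applied to $d_t$, the planner's probability $p'$ obeys

$$|p'-p|\le\sqrt{8Z_t/T}+2Z_t\le4Z_t+1/T.$$

So $|\mathbf E_{P'}G-\mathbf E_{P''}G|\le H(4Z_t+1/T)$, and we apply (11) to $P''$ and $P$.

In both cases,

$$\xi_t\lesssim\sqrt{\big(\mathbf E_tY_t+Z_t\mathbf 1\{t\text{ unsaturated}\}\big)\mathcal V_t}+H(\mathbf E_tY_t+Z_t+1/T).$$

Cauchy–Schwarz and Lemma 4 give

$$\Xi\lesssim\sqrt{M\iota^3\textstyle\sum_t\mathcal V_t}+HN.\tag{12}$$

*Step 2: Total variance.* Rewards are nonnegative and $J^*\le H$, so

$$J^*(x_t)\ge\gamma\mathbf E_tJ^*(x_{t+1})\ge\mathbf E_tJ^*(x_{t+1})-1.$$

Apply Lemma 2 to the fixed function $\max J^*-J^*$, with $\vartheta=1$ and $B=S$. It gives $\sum_t\mathrm{Var}_tJ^*(x_{t+1})\lesssim ST+S^2\iota$.

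Next let $U_t=(\tilde J_t-J^*)_+$, which equals $\tilde J_t-J^*$ on our event. Since $J^*\ge\mathcal T_{u_t}J^*$, we have $U_t(x_t)\le\xi_t+\gamma\mathbf E_tU_t(x_{t+1})$. Lemma 2 gives $\sum_t\mathrm{Var}_tU_t(x_{t+1})\lesssim H\Xi+H^2N$.

As $G=r+\gamma J^*(x_{t+1})+\gamma U_t(x_{t+1})$ and $1\le S\le H$, we obtain

$$\sum_t\mathcal V_t\lesssim ST+H\Xi+H^2N.$$

Substituting in (12) and using $M\iota^3\le N$ yields $\Xi\lesssim\sqrt{SMT\iota^3}+\sqrt{HN\Xi}+HN$. Therefore

$$\Xi\lesssim\sqrt{SMT\iota^3}+HN.$$

*Step 3: Regret.* On our event, the function $U_t'=(\tilde J_t-J^{\pi_t})_+$ dominates $J^*-J^{\pi_t}$ and satisfies $U_t'(x_t)=\xi_t+\gamma\mathbf E_tU_t'(x_{t+1})$. Lemma 2 gives

$$R_T\lesssim H\Xi+H^2N\lesssim H\sqrt{SMT\iota^3}+H^2N.$$

The second claim follows from $S\le H$, $R_T\le HT$ and $\min\{HT,H^2N\}\le H^{3/2}\sqrt{NT}$. ∎

## Appendix E. Lower bound proofs

**Proof of Theorem 3.** We realize a two-state chain like that of Jaksch et al. (2010) inside the model, and then use the averaging argument of Auer et al. (2002). Set

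$$m=\log s,\qquad\varepsilon=\min\Big\{1,\ \bar\mu,\ \tfrac12\sqrt{sM/(e^{\bar w+1}T)}\Big\}.$$

For $k=0,\dots,M$, patient $k$ has

$$a=0,\qquad b_i=0,\qquad c_i=2m,\qquad\mu_i=-m+\varepsilon\mathbf 1\{i=k\}\qquad(1\le i\le M).$$

These parameters are admissible. Every reachable state has the form $2md+w$. At such a state $x$, every $y\in[x-m,x-m+\varepsilon]$ satisfies $\big||y|-m\big|\le\bar w+1$. Since $e^{-|y|}/4\le\sigma'(y)\le e^{-|y|}$,

$$\frac{e^{-\bar w-1}}{4s}\le\sigma'(y)\le\frac{e^{\bar w+1}}s.\tag{13}$$

*Step 1: Values and gaps.* Fix $k\ge1$, and let $J$ be the value of always recommending $k$ to patient $k$. Put $G_d=\mathbf EJ(2md+w)$ and $D=\bar\rho+\gamma(G_1-G_0)$. For every action $i$,

$$\mathcal T_iJ(x)=\beta\sigma(x-\beta_0)+\gamma G_0+p_i(x)D.\tag{14}$$

Let $\alpha=\mathbf E\sigma(w-m+\varepsilon)$ and $\alpha'=\mathbf E\sigma(-w-m-\varepsilon)$. Averaging $J=\mathcal T_kJ$ gives $G_1-G_0=\eta+(1-\alpha-\alpha')D$ for some $\eta\in[0,\beta]$. Hence

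$$D=\frac{\bar\rho+\gamma\eta}{1-\gamma+\gamma(\alpha+\alpha')}.$$

The numerator lies in $[\bar\rho,1]$. The denominator is at least $\alpha\ge e^{-\bar w}/(2s)$. Because $s\le H$, it is at most $(1+e^{\bar w+1}+e^{\bar w})/s\le5e^{\bar w}/s$. Thus

$$\bar\rho se^{-\bar w}/5\le D\le2e^{\bar w}s.$$

By (14), action $k$ maximizes $\mathcal T_iJ$ everywhere. So $J=J^*$ and $S\le1+D\le3e^{\bar w}s$. By (13), at every reachable state each other action, including the null action, has

$$J^*-\mathcal T_iJ^*\ge\Delta:=\bar\rho\,\varepsilon\,e^{-2\bar w-1}/20.$$

*Step 2: Occupancy measures.* Let $\nu_k^{\pi,x}=(1-\gamma)\sum_{n\ge1}\gamma^{n-1}\mathrm{Law}(x_n)$ for patient $k$ following $\pi$ from a reachable state $x$. Iterating the Bellman equation gives

$$J^*(x)-J^\pi(x)\ge\Delta H\,\nu_k^{\pi,x}\{y:\pi(y)\ne k\}.$$

Under $\pi$, the outcomes $d_n$ form a two-state Markov chain. Let $\alpha_d$ be its probability of moving from $1-d$ to $d$, and let $\varpi_d=(1-\gamma)\sum_n\gamma^{n-1}\mathbf P(d_n=d)$. The one-step recursion of the chain gives

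$$\varpi_d=\frac{(1-\gamma)\mathbf P(d_1=d)+\gamma\alpha_d}{1-\gamma+\gamma(\alpha_0+\alpha_1)},\qquad\nu_k^{\pi,x}=(1-\gamma)\delta_x+\gamma\sum_d\varpi_d\,\mathrm{Law}(2md+w),$$

where $\delta_x$ is the point mass at $x$.

Passing from patient $0$ to patient $k$ multiplies each of $\mathbf P(d_1=d)$, $\alpha_0$ and $\alpha_1$ by a factor in $[e^{-\varepsilon},e^\varepsilon]$. Therefore $\nu_k^{\pi,x}\ge e^{-2}\nu_0^{\pi,x}$. Define

$$F_k=\frac1T\sum_{t=1}^T\nu_0^{\pi_t,x_t}\{y:\pi_t(y)=k\}.$$

Each $F_k$ is a function of the observations and the learner's randomness, and this function does not depend on the patient. We have $F_k\ge0$ and $\sum_{k\ge1}F_k\le1$. Writing $\mathbf E^{(k)}$ for expectation under patient $k$,

$$\mathbf E^{(k)}R_T\ge e^{-2}\Delta HT\,(1-\mathbf E^{(k)}F_k).\tag{15}$$

*Step 3: Information.* Let $\mathrm{KL}_k$ be the relative entropy of the law of the interaction under patient $0$ with respect to its law under patient $k$. Only days with $u_t=k$ contribute. By (13) and Taylor's theorem for $\log(1+e^y)$, each contributes at most $\varepsilon^2e^{\bar w+1}/(2s)$. Hence

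$$\sum_{k=1}^M\mathrm{KL}_k\le\frac{T\varepsilon^2e^{\bar w+1}}{2s}\le\frac M8.$$

By the inequalities of Pinsker and Jensen,

$$\frac1M\sum_{k=1}^M\mathbf E^{(k)}F_k\le\frac1M+\sqrt{\frac1{2M}\sum_{k=1}^M\mathrm{KL}_k}\le\frac34.$$

By (15), some patient $k\ge1$ has expected regret at least $e^{-2}\Delta HT/4$. Finally,

$$\varepsilon\ge\tfrac12e^{-(\bar w+1)/2}\min\{1,\bar\mu\}\min\{1,\sqrt{sM/T}\}$$

and $e^{-7/2}/160>10^{-4}$, which gives the stated bound. ∎

**Proof of Corollary 1.** Take $\delta=1/(2T)$, so that the failure event adds at most $H$ to the expected regret. The upper bound in (a) follows from Theorem 1 and $R_T\le HT$. The upper bound in (b) follows in the same way from the second claim of Theorem 2. For (c), use the first claim of Theorem 2 and note that $T\ge MH^2/s$ implies $H^2M\le H\sqrt{sMT}$.

The lower bounds follow from Theorem 3 with $s=1$ in (a), $s=H$ in (b), and the given $s$ in (c). In the last case $T\ge sM$, so the minimum in Theorem 3 equals $\sqrt{sMT}$. ∎
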